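# The Price of Locality Is Zero or Infinite for LQR on Stationary Networks and for LQG on Amenable Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that local controllers approach the centralized LQR cost usually assume a stability or stabilizability margin that is uniform in the network size. This paper determines what happens without one. We consider infinite networks on Cayley graphs, with bounded finite-range coefficients drawn from a stationary law, unit Gaussian noise, and a local quadratic cost that penalizes every state and input. We prove a dichotomy for policies that respect this stationarity. Either every policy with finite communication speed has infinite cost per agent, or such policies come arbitrarily close to the centralized optimum. This holds for state feedback on every Cayley graph, and for noisy output feedback on amenable ones, including $\mathbb Z^d$. Both alternatives occur.

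For state feedback on an arbitrary finite graph we prove a quantitative version. Take any stabilizing nearest-neighbor gain, with cost $J_0$ per agent. Adding a disturbance response controller of order $H$ and range $2H$ reduces the optimality gap to at most the cost that the gain incurs after lag $c\ln H$, plus $O(J_0H^{-1/4})$. The constants depend only on norm bounds, and the logarithm cannot be improved.

## I. Introduction

In a large network, each agent has to compute its input from the measurements that reach it in time. A basic question is how much this restriction costs, and whether the loss vanishes as the communication range grows.

The usual approach is to show that the centralized optimum is itself nearly local. This was done for spatially invariant systems in [2], and for heterogeneous systems in [3] (see the correction [4]) and [5]. For finite networks, Shin et al. [6] prove that truncated gains are exponentially close to optimal, assuming uniform stabilizability, uniform detectability and subexponential graph growth. Zhang, Li and Li [1] allow couplings that decay exponentially in space. They assume that the plant is exponentially stable, or can be made so by a spatially decaying gain. They also show by example that locality of the plant alone is not enough.

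These results rest on a stability margin that does not shrink with the network, and many networks have none. If the inputs only move a conserved quantity between agents, long-wavelength modes are nearly uncontrollable. If actuators are placed at random, there are arbitrarily large regions without one. In such networks the optimal gain can be unbounded, and a small change in a gain can destroy stability. One might therefore expect local controllers to incur a finite loss that no communication range removes.

**Our Contributions.** We show that on stationary networks this never happens, under the assumptions of Section II.

- If one policy with finite communication speed has finite cost per agent, then such policies approach the centralized optimum (Theorem 1). This holds for state feedback on all Cayley graphs and for output feedback on amenable ones. When the centralized cost is finite, the hypothesis is also necessary. Policies may be nonlinear and time-varying, and the plant may be exponentially unstable under every bounded gain.
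- For state feedback on any finite graph, we bound the optimality gap by the late-time cost of any stabilizing nearest-neighbor gain (Theorem 2). This gives mean-square spatial decay of the optimal gain without a uniform stability margin or a growth condition (Corollary 1). Proposition 1 shows that the exponential relation between time and range in this bound is unavoidable.

The closest works are [1], [6], and the recent paper of Zhou and Matias [7], which proves decay of the optimal responses in both space and time under uniform stabilizability and detectability. They treat state feedback and obtain exponential or nearly exponential rates, in [1] and [6] with static gains. Our controllers are dynamic and our rates are slower. In return we identify the exact condition for a vanishing loss, and we cover output feedback.

We take from [1] the use of disturbance responses and of a truncated Neumann series. The description of closed loops is that of system level synthesis [8], and the finite-speed information pattern goes back at least to [9]. Lemma 4 is the dimension count of Cheeger and Gromov [10], in the form used by Elek [11]. The main new steps are Lemmas 2 and 3.

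**Notations:** $[M]_{ij}$ is the block of $M$ for agents $i$ and $j$. A matrix has *range* $r$ if $[M]_{ij}=0$ whenever $\mathrm{dist}(i,j)>r$. We write $\|\cdot\|$ for the $\ell_2$ norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A semicolon stacks blocks vertically.

## II. Problem Settings and Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0 .$$
Under *state feedback* the measurement is $y_t=x_t$. Under *output feedback* it is $y_t=Cx_t+v_t$. All coordinates of $w$ and $v$ are independent standard Gaussians. Write $\xi_t=[x_t;u_t]$. The stage cost of agent $i$ is
$$c^i_t=\|x^i_t\|^2+\|u^i_t\|^2+\|(D\xi_t)^i\|^2=\|(W\xi_t)^i\|^2,\qquad W=[I;D].$$

**Assumption 1.** $A,B,C,D$ have range $1$ and norm at most $b$, where $b\ge1$.

Any fixed finite range reduces to range $1$ by adding edges to the graph.

### A. Finite and stationary networks

A *finite network* has $N$ agents on an arbitrary graph. Here we put $\|M\|_2^2=\|M\|_F^2/N$, and $o$ denotes a uniformly random agent.

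In a *stationary network*, the agents are the elements of a finitely generated group $\Gamma$, with a left-invariant word metric and identity $o$. Each agent has $n$ states, $m$ inputs and a fixed finite number of outputs. The group acts on a standard probability space $(\Omega,\mathbb P)$, preserving $\mathbb P$. The system matrices depend measurably on $\omega\in\Omega$, are independent of the noise, and are *stationary*:
$$[M]_{gi,gj}(g\omega)=[M]_{ij}(\omega).$$
This covers identical, periodic, quasi-periodic and i.i.d. agents, as well as randomly missing links. Operator norms are essential suprema over $\omega$, and
$$\|M\|_2^2:=\mathbb E\sum_i\|[M]_{io}\|_F^2=\mathbb E\sum_j\|[M]_{oj}\|_F^2. \tag{1}$$
The two sums agree by stationarity and the substitution $j=i^{-1}$. In both settings, therefore, $\|M\|_2$ can be computed by columns or by rows, and $\|M_1MM_2\|_2\le\|M_1\|\|M\|_2\|M_2\|$.

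For a finite set $F\subset\Gamma$, let $\partial F=\{i\notin F:\mathrm{dist}(i,F)\le2\}$. The group is *amenable* if $\inf_F|\partial F|/|F|=0$. Every lattice $\mathbb Z^d$ is amenable.

### B. Policies

A *policy* $\pi$ specifies $u_t$ as a measurable function of $\omega$ and $y_0,\dots,y_t$. On a stationary network we require these functions to commute with the action of $\Gamma$. They may be nonlinear and may vary with $t$. The cost per agent is
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c^o_t .$$
A policy has *speed* $\kappa$ if $u^i_t$ uses only the measurements $y^j_s$ with $\mathrm{dist}(i,j)\le\kappa(t-s+1)$. These are the policies available to agents that talk to their $\kappa$-hop neighbors once per step and forward what they hear. Knowledge of the model is not restricted.

Let $J^\star$ be the infimum of $J$ over all policies, and $J_\kappa$ the infimum over policies of speed $\kappa$. If $J^\star<\infty$, the *price of locality* is $\lim_{\kappa\to\infty}J_\kappa-J^\star$.

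### C. Two examples without a stability margin

In both examples $D=0$. The claims are verified in Appendix E.

**Example 1 (Flow network).** Let $\Gamma=\mathbb Z^d$ with $d\ge3$, and use state feedback. Let $A=aI$ with $a\ge1$, and let $B$ be the incidence matrix of the lattice, so that the inputs are flows along edges. Up to signs, this is the $d$-dimensional version of the counter-example in [1]. No bounded gain is exponentially stabilizing, yet $J^\star<\infty$. If $a=1$, then $J_1<\infty$. If $a>1$, then $J_\kappa=\infty$ for every $\kappa$.

**Example 2 (Random string).** On $\mathbb Z$, let
$$x^i_{t+1}=a_ix^{i-1}_t+b_iu^i_t+w^i_t,\qquad y^i_t=c_ix^i_t+v^i_t,$$
with bounded i.i.d. triples $(a_i,b_i,c_i)$. Suppose that $\mathbb Ea_i^2<1$ and $\mathbb P(a_i\ge1.1,\ b_i=0)>0$. Then $\|(A-BK)^t\|\ge1.1^t$ for every bounded gain $K$. Nevertheless, the policy $u=0$ has finite cost per agent.

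## III. Main Results

### A. For stationary networks

**Theorem 1.** *Consider a stationary network under Assumption 1. Suppose that either*

*(a) the measurement is state feedback, or*

*(b) the measurement is output feedback and $\Gamma$ is amenable.*

*If $J_\kappa<\infty$ for some $\kappa$, then $\lim_{\kappa\to\infty}J_\kappa=J^\star$. In particular, whenever $J^\star<\infty$, the price of locality is $0$ or $\infty$.*

The price is thus zero in Example 2 and in Example 1 with $a=1$. It is infinite in Example 1 with $a>1$.

### B. For finite networks

Consider state feedback. Let $K_0$ have range $1$ and norm at most $b$, and suppose that $A_0=A-BK_0$ has spectral radius below $1$. Put
$$\varepsilon_T=\sum_{t\ge T}\big\|W[I;-K_0]A_0^t\big\|_2^2,\qquad J_0=\varepsilon_0,\qquad M_T=\max_{t<T}\|A_0^t\|.$$
Then $J_0$ is the cost of $K_0$, and $\varepsilon_T$ is the part of it caused by disturbances at least $T$ steps old. We add a disturbance response term as in [1]:
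$$u_t=-K_0x_t+L_1w_{t-1}+\dots+L_Hw_{t-H}. \tag{2}$$
Each agent can recover its own past disturbances from the states and inputs in its one-hop neighborhood. Let $J(L)$ be the cost of (2).

**Theorem 2.** *On any finite network under Assumption 1, let $K_0$ be as above. For all integers $T\ge1$ and $H\ge2T$, there are $L_1,\dots,L_H$ of range $2H$ such that*
$$\sqrt{J(L)}\le\sqrt{J^\star+\varepsilon_T}+c\,\sqrt{J_0}\;\frac{T M_T}{H^{1/3}},$$
*where $c$ depends only on $b$.*

**Corollary 1.** *In the setting of Theorem 2, let $K$ be the optimal centralized gain. There are $c_1,c_2>0$, depending only on $b$, such that for every $H\ge2$ some controller (2) of range $2H$ satisfies*
$$\frac1N\sum_{\mathrm{dist}(i,j)>2H}\|[K]_{ij}\|_F^2\;\le\;J(L)-J^\star\;\le\;\varepsilon_{\lceil c_1\ln H\rceil}+c_2J_0H^{-1/4}.$$

*Remark 1.* Suppose that $\varepsilon_T\to0$ uniformly over a family of networks with a common bound $b$, however slowly. Then any prescribed accuracy is achieved with an order and a range that depend on neither $N$ nor the graph. If $\varepsilon_T$ decays polynomially and $M_T$ grows polynomially, Theorem 2 gives a polynomial rate in $H$.

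### C. Tightness

**Proposition 1.** *For every integer $p\ge1$ there is a finite state-feedback network on a tree of maximum degree $3$, with $b=2$ and $K_0=0$, such that $J_0\le65$ and $\varepsilon_{3p+3}=0$, but the following hold.*

1. *Every controller (2) of range $4^p$ has $J(L)\ge J^\star+7$.*
2. *$J_\kappa\ge J^\star+7$ whenever $\kappa+2\le4^p/(2p)$.*

Hence $\ln H$ in Corollary 1 cannot be replaced by a function of larger order. Also, for a family of finite networks, a uniform bound on $J_0$ cannot replace the uniform decay of $\varepsilon_T$.

## IV. Proof Enabler: Closed-Loop Responses

We use formal series $F=\sum_{t\ge0}F_tz^t$, where $z$ is the unit delay. In the stationary setting all coefficients are stationary. We need three norms:

- $\|F\|_2^2=\sum_t\|F_t\|_2^2$.
- $\|F\|_{\rm col}$ is the operator norm of $a\mapsto(F_ta)_{t\ge0}$.
- $\|F\|_\infty=\sup_{|z|<1}\|F(z)\|$, which is the norm of convolution by $F$ on $\ell_2$.

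Computing by columns and by rows, respectively, gives
$$\|FG\|_2\le\|F\|_\infty\|G\|_2,\qquad \|FG\|_2\le\|F\|_2\|G\|_\infty. \tag{3}$$
If $\deg F<T$, then $\|F\|_\infty\le\sqrt T\|F\|_{\rm col}$ by Cauchy–Schwarz.

A series has *speed* $\kappa$ if each $F_t$ has range $\kappa(t+1)$. It is *compact* if it is a polynomial with bounded coefficients of finite range. Compact series are dense for $\|\cdot\|_2$: discard the blocks that are late, distant or large.

### A. Relationship with policies

Let
$$Z=[\,I-zA,\ -zB\,],\qquad \tilde Z=[\,I-zA;\ -C\,].$$
A *response* is a series $\Phi$ with $J(\Phi):=\|W\Phi\|_2^2<\infty$ that satisfies
$$Z\Phi=I\quad\text{(state feedback)},$$
$$Z\Phi=[I,0],\qquad \Phi\tilde Z=[I;0]\quad\text{(output feedback)}. \tag{4}$$
It describes the map to $\xi$ from the noise $\nu_s=w_{s-1}$, or $\nu_s=[w_{s-1};v_s]$ under output feedback, where $w_{-1}=0$. Let $\underline J$ be the infimum of $J(\Phi)$ over all responses.

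**Lemma 1** (Appendix A). *(i) For every policy $\pi$ of finite cost there is a response with $J(\Phi)\le J(\pi)$. If $\pi$ has speed $\kappa$, then $\Phi$ can be chosen with speed $\kappa+2$. In particular, $\underline J\le J^\star$.*

*(ii) Every response of finite speed is realized, at the same cost, by a policy of finite speed.*

### B. Improving a given response

**Lemma 2** (Appendix B). *Consider state feedback on a finite or stationary network. Let $\Phi^0$ be a response, and let $h$ be a compact series of the same size, with degree less than $T$ and range $r$. For every integer $k\ge1$ there is a compact series $Y$, with degree less than $T+k$ and range $r+2k$, such that*
$$\Phi=\Phi^0-Y+\Phi^0ZY$$
*is a response and*
$$\sqrt{J(\Phi)}\le\sqrt{\underline J+\|W(\Phi^0-h)\|_2^2}+\frac{c}{k^{1/3}}\Big(\|Wh\|_2+\sqrt{TJ(\Phi^0)}\,\|Wh\|_{\rm col}\Big).$$
*Here $c$ depends only on $b$.*

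**Theorem 3** (Appendix D). *Consider output feedback on a stationary network with $\Gamma$ amenable. Let $\Phi^0$ and $\Phi$ be responses. For every $\epsilon>0$ there is a compact series $\Delta'$ such that $\Phi^0+\Delta'$ is a response and $\|\Phi^0+\Delta'-\Phi\|_2<\epsilon$.*

So every closed loop of finite cost can be brought arbitrarily close to every other by a change of finite extent in space and time.

**Proof of Theorem 1.** By Lemma 1(i) there is a response $\Phi^0$ of finite speed. In case (a), choose $h$ so that $\|W(\Phi^0-h)\|_2$ is small, and then take $k$ large in Lemma 2. In case (b), apply Theorem 3 to a response $\Phi$ whose cost is close to $\underline J$. In both cases we obtain responses of finite speed with cost arbitrarily close to $\underline J$. Lemma 1 then gives $\lim_\kappa J_\kappa\le\underline J\le J^\star$. The reverse inequality holds by definition. ∎

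## V. Proof Sketches

Truncating an optimal response violates the dynamics by a residual that is small in $\|\cdot\|_2$. Without a stability margin, $\|\Phi^0\|_\infty$ may be infinite, so repairing that residual with $\Phi^0$ may have infinite cost. The two proofs avoid this in different ways.

### A. State feedback

*Step 1: Relax the dynamics.* We approximate $h$ by a series $Y$, with a large penalty on the residual $ZY$. This least-squares problem is local. Its condition number is controlled by the penalty, whatever the stability of the plant.

*Step 2: Bound the residual in $\|\cdot\|_\infty$.* Since $h$ lasts only $T$ steps, the solution is orthogonal to its own delays by $T$ or more steps. This turns a bound on a single impulse into a bound on $\|ZY\|_\infty$.

*Step 3: Repair.* By (3), the repair term $\Phi^0ZY$ is now small as soon as $\|\Phi^0\|_2$ is finite.

### B. Output feedback

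Repairing both identities in (4) would multiply $\Phi^0$ by itself, and the product need not have finite cost. We therefore construct corrections with no residual at all.

Let $\mathcal K$ be the space of square-summable trajectories $\xi=(\xi_t)_{t\ge0}$ with $x_0=0$ and $x_{t+1}=Ax_t+Bu_t$. Let $\mathcal K_T$ consist of those that vanish for $t\ge T$.

**Lemma 3** (Appendix C). *On every stationary network, $\bigcup_T\mathcal K_T$ is almost surely dense in $\mathcal K$.*

**Lemma 4** (Appendix C). *If $\Gamma$ is amenable, the elements of $\mathcal K_T$ supported on finitely many agents are almost surely dense in $\mathcal K_T$.*

The difference of two responses factors through $\mathcal K$ on the left, and through the corresponding space for $(A^\top,C^\top)$ on the right. The two lemmas let us replace both factors by compact ones.

## VI. Conclusions and Future Directions

For state feedback on stationary networks, and for output feedback on amenable ones, infinite cost is the only obstruction to near-optimal local control. On finite networks with state feedback, the loss is controlled by the late-time cost of any stabilizing nearest-neighbor gain.

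We do not know whether the output-feedback law holds on nonamenable graphs. It is also open whether static gains obey the same dichotomy, and whether it extends to costs that leave some states unpenalized.

## Appendix

### A. Proof of Lemma 1

*(i)* We treat output feedback. For state feedback, omit $v$ and the second identity in (4).

For $s\ge1$ put
$$\Phi_{t,s}=[\Phi^w_{t,s},\Phi^v_{t,s}]=\mathbb E[\xi_t\nu_s^\top\mid\omega].$$
This vanishes for $t<s$. Bessel's inequality, applied to the rows of agent $o$, gives
$$\sum_s\|W\Phi_{t,s}\|_2^2\le\mathbb E\,c_t^o. \tag{5}$$
By the dynamics, $\sum_k\Phi_{s+k,s}z^k$ satisfies the first identity in (4) for each $s$.

For the second identity, let $x^0$ be the state under $u=0$, and put
$$\eta_t=Cx^0_t+v_t,\qquad \zeta_s=w_{s-1}-A^\top w_s-C^\top v_s .$$
Direct computation gives $\mathbb E[x_t^0\zeta_s^\top\mid\omega]=\delta_{ts}I$, and hence $\mathbb E[\eta_t\zeta_s^\top\mid\omega]=0$. Given $\omega$, the jointly Gaussian families $\eta$ and $\zeta$ are therefore independent. By induction on $t$, both $u_t$ and $x_t-x^0_t$ are functions of $(\omega,\eta)$. Thus
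$$\Phi^w_{t,s}-\Phi^w_{t,s+1}A-\Phi^v_{t,s}C=\mathbb E[\xi_t\zeta_s^\top\mid\omega]=\delta_{ts}[I;0]. \tag{6}$$

Now average over time: $\Phi^{(T)}_k=\frac1T\sum_{s=1}^T\Phi_{s+k,s}$. By convexity and (5), for every $l$,
$$\limsup_{T\to\infty}\sum_{k\le l}\|W\Phi_k^{(T)}\|_2^2\le J(\pi).$$
The matrices with finite norm $\|\cdot\|_2$ form a Hilbert space. Pass to a subsequence along which every $\Phi^{(T)}_k$ has a weak limit $\Phi_k$. Then $J(\Phi)\le J(\pi)$, and the first identity in (4) persists.

Averaging (6) with $t=s+k$ gives the coefficient of $z^k$ in the second identity, up to two boundary terms divided by $T$. By (5), each boundary term has norm $O(\sqrt T)$. So the second identity holds in the limit.

Suppose that $\pi$ has speed $\kappa$. By induction, $x^i_t$ depends on $\nu^j_s$ only if $\mathrm{dist}(i,j)\le(\kappa+2)(t-s)$. Likewise, $u^i_t$ depends on it only if $\mathrm{dist}(i,j)\le(\kappa+2)(t-s)+\kappa+1$. These range bounds pass to averages and weak limits.

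*(ii)* Write $\Phi_{xw},\Phi_{xv},\Phi_{uw},\Phi_{uv}$ for the blocks of $\Phi$. The constant coefficient of $\Phi_{xw}$ is $I$, so it has a formal inverse. Products of finite-speed series have finite speed, and so does this inverse.

As in [8], use $u=\mathsf Ky$, where $\mathsf K=\Phi_{uw}\Phi_{xw}^{-1}$ for state feedback and
$$\mathsf K=\Phi_{uv}-\Phi_{uw}\Phi_{xw}^{-1}\Phi_{xv}$$
for output feedback. In the latter case, the second identity in (4) gives $\mathsf KC=\Phi_{uw}\Phi_{xw}^{-1}$. In both cases $\xi=\Phi\nu$ satisfies the dynamics and $u=\mathsf Ky$. The closed-loop recursion has only one solution, so $\mathbb E\,c^o_t\to J(\Phi)$. ∎

### B. Proof of Lemma 2, Theorem 2 and Corollary 1

Constants $c$ in this appendix depend only on $b$.

**Proof of Lemma 2.** Let $S$ be the delay on square-summable sequences indexed by $t\ge0$, and let $\mathcal Z$ be convolution by $Z$. Operators on sequences act on a series column by column. Put $\lambda=k^{1/3}$ and
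$$\mathcal M=W^\top W+\lambda^2\mathcal Z^\top\mathcal Z,\qquad Y_\infty=\mathcal M^{-1}W^\top Wh .$$
We have $I\preceq\mathcal M\preceq\beta\lambda^2I$ for some $\beta\ge1$ depending only on $b$.

*Step 1: Cost of the relaxed solution.* Let $\Pi$ be the orthogonal projection onto the closed subspace $\{(W\xi,\lambda\mathcal Z\xi):\xi\in\ell_2\}$. The normal equations give
$$\Pi(Wh,0)=(WY_\infty,\lambda\mathcal ZY_\infty). \tag{7}$$
Consider the orthogonal decomposition
$$(W\Phi^0,0)-\Pi(Wh,0)=(I-\Pi)(W\Phi^0,0)+\Pi\big(W(\Phi^0-h),0\big).$$
For any response $\Phi'$ we have $\mathcal Z(\Phi^0-\Phi')=0$, so the columns of $(W(\Phi^0-\Phi'),0)$ lie in the range of $\Pi$. The first term on the right therefore has squared norm at most $J(\Phi')$. It follows that
$$\|W(\Phi^0-Y_\infty)\|_2^2\le\underline J+\|W(\Phi^0-h)\|_2^2. \tag{8}$$

*Step 2: The residual.* Since $\mathcal ZS=S\mathcal Z$, the delay is an isometry for the inner product $\langle\xi,\xi'\rangle_{\mathcal M}=\langle\mathcal M\xi,\xi'\rangle$. For vectors $a,a'$ and $t\ge T$,
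$$\langle Y_\infty a,S^tY_\infty a'\rangle_{\mathcal M}=\langle W^\top Wha,\,S^tY_\infty a'\rangle=0,$$
because $h$ vanishes from time $T$ on. By (7), we also have $\|Y_\infty a\|_{\mathcal M}\le\|Wh\|_{\rm col}\|a\|$.

Take a finite sequence of vectors $(a_t)$, and split $\sum_tS^tY_\infty a_t$ by the residue of $t$ modulo $T$. The terms within each class are $\mathcal M$-orthogonal. Cauchy–Schwarz over the $T$ classes gives
$$\Big\|\sum_tS^tY_\infty a_t\Big\|_{\mathcal M}^2\le T\,\|Wh\|_{\rm col}^2\sum_t\|a_t\|^2 .$$
Since $\lambda\|\mathcal Z\xi\|\le\|\xi\|_{\mathcal M}$, we conclude that
$$\|ZY_\infty\|_\infty\le\sqrt T\,\|Wh\|_{\rm col}/\lambda. \tag{9}$$

*Step 3: Truncation and repair.* Expand
$$Y_\infty=\frac1{\beta\lambda^2}\sum_{l\ge0}\Big(I-\frac{\mathcal M}{\beta\lambda^2}\Big)^lW^\top Wh,$$
and let $Y$ be the sum over $l<k$. Each application of $\mathcal M$ adds at most $1$ to the degree and $2$ to the range. Term $l$ thus has degree less than $T+l$ and range $r+2+2l$, so $Y$ has the stated degree and range.

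The $l$-th power has norm at most $e^{-l/(\beta\lambda^2)}$, and
$$\sum_{l\ge\lambda^3}\sqrt{1+l}\;e^{-l/(\beta\lambda^2)}\le c/\lambda .$$
Using $T+l\le T(1+l)$, we obtain
$$\|Y_\infty-Y\|_2\le c\|Wh\|_2/\lambda,\qquad\|Y_\infty-Y\|_\infty\le c\sqrt T\,\|Wh\|_{\rm col}/\lambda. \tag{10}$$

Finally, $Z\Phi=I-ZY+ZY=I$. By (3),
$$\|W\Phi\|_2\le\|W(\Phi^0-Y_\infty)\|_2+\|W(Y_\infty-Y)\|_2+\|W\Phi^0\|_2\|ZY\|_\infty .$$
Substituting (8), (9) and (10) proves the lemma. ∎

**Proof of Theorem 2.** Take $\Phi^0=[I;-K_0](I-zA_0)^{-1}$, and let $h$ be its first $T$ terms. Then $h$ has range $2T-1$, and
$$\|W(\Phi^0-h)\|_2^2=\varepsilon_T,\qquad\|Wh\|_2^2\le J_0,\qquad\|Wh\|_{\rm col}\le c\sqrt T\,M_T .$$
Apply Lemma 2 with $k=H-T\ge H/2$. Because $[K_0,I]\Phi^0=0$, we have $[K_0,I]\Phi=-[K_0,I]Y$. This polynomial has degree less than $H$ and range $2H$. Write it as $\sum_{l=1}^HL_lz^{l-1}$. Then $\Phi$ is the response of (2), and Lemma 2 gives the bound. ∎

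**Proof of Corollary 1.** Take $c_1=1/(24\ln(2b^2))$ and $T=\lceil c_1\ln H\rceil$, so that $2T\le H$. Since $\|A_0\|\le2b^2$, we have $M_T\le H^{1/24}$ and $TM_T\le cH^{1/12}$. Squaring the bound of Theorem 2 and using $J^\star+\varepsilon_T\le2J_0$ gives the upper bound.

By classical LQR theory, the response $\Phi^\star$ of $K$ minimizes $\|W\Phi\|_2$ on the affine space of responses, and $J(\Phi^\star)=J^\star$. Hence
$$J(L)-J^\star=\|W(\Phi-\Phi^\star)\|_2^2\ge\|K-K_0+L_1\|_2^2 .$$
As $K_0-L_1$ has range $2H$, the lower bound follows. ∎

### C. Proof of Lemmas 3 and 4

We use the von Neumann dimension [12], which measures dimension per agent. Identity (1) remains valid when the blocks also carry a time index. The kernel, range and spectral projections used below are iterated strong limits of polynomials in bounded stationary operators, so they are measurable and stationary. The same is true of polar factors.

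For a stationary orthogonal projection $\Pi$, put
$$\dim\Pi=\|\Pi\|_2^2=\mathbb E\,\mathrm{trace}[\Pi]_{oo}.$$
This is additive on orthogonal sums and continuous along increasing sequences. It vanishes only if $\Pi=0$ almost surely.

Let $M$ be bounded and stationary. Applying (1) to its polar factor shows that $(\ker M)^\perp$ and the closed range of $M$ have the same dimension, which we call $\operatorname{rank}M$. We have $\|M\|_2^2\le\|M\|^2\operatorname{rank}M$.

**Proof of Lemma 3.** Let $\Pi$ project onto the orthogonal complement of $\bigcup_T\mathcal K_T$ in $\mathcal K$. We must show that $\dim\Pi=0$. Let $\mathbf 1_T$ keep the times $t<T$, and let $X_T\xi=x_T$.

Let $\xi\in\operatorname{ran}\Pi$, and let $\xi'$ be any square-summable trajectory on $[0,T]$ with $x_0'=0$ and $x'_T=x_T$. Then $\mathbf 1_T(\xi-\xi')\in\mathcal K_T$, so it is orthogonal to $\xi$. Therefore
$$\|\mathbf 1_T\xi\|\le\|\mathbf 1_T\xi'\|. \tag{11}$$

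*Step 1: The dimension is finite.* Taking $\xi'=0$ in (11) shows that $\ker(X_T\Pi)\subset\ker(\mathbf 1_T\Pi)$. So
$$\|\mathbf 1_T\Pi\|_2^2\le\operatorname{rank}(X_T\Pi)\le n$$
for all $T$, and thus $\dim\Pi\le n$. Since $\sum_T\|X_T\Pi\|_2^2\le\dim\Pi$, we get
$$\|X_T\Pi\|_2\to0\quad\text{as }T\to\infty. \tag{12}$$

*Step 2: Most reachable states are reachable at bounded cost.* Let $G_T=\sum_{t<T}A^tBB^\top(A^t)^\top$. The closed ranges of these Gramians increase with $T$. Let $q_\infty$ project onto the closure of their union. Every state on a trajectory in $\mathcal K$ lies in $\operatorname{ran}q_\infty$.

Fix $\epsilon>0$. Because $\dim q_\infty\le n$, monotone convergence gives $T_0$ and $\delta>0$ such that the spectral projection $q$ of $G_{T_0}$ for $[\delta,\infty)$ satisfies
$$\dim(q_\infty-q)<\epsilon .$$
Any $x\in\operatorname{ran}q$ can be reached from rest in $T_0$ steps with an input of norm at most $\delta^{-1/2}\|x\|$. By first waiting at rest, it can be reached at any time $T\ge T_0$ by a trajectory with $\|\mathbf 1_T\xi'\|\le c_\epsilon\|x\|$. The constant $c_\epsilon$ depends on neither $T$ nor $\omega$.

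*Step 3: The dimension is zero.* For $T\ge T_0$, write $\Pi=\Pi'+\Pi''$, where $\Pi'$ projects onto $\operatorname{ran}\Pi\cap\ker\big((q_\infty-q)X_T\big)$. Then
$$\dim\Pi''=\operatorname{rank}\big((q_\infty-q)X_T\Pi\big)<\epsilon .$$
For $\xi\in\operatorname{ran}\Pi'$ we have $x_T\in\operatorname{ran}q$, so (11) gives $\|\mathbf 1_T\xi\|\le c_\epsilon\|X_T\xi\|$. Consequently,
$$\|\mathbf 1_T\Pi\|_2^2=\|\mathbf 1_T\Pi'\|_2^2+\|\mathbf 1_T\Pi''\|_2^2\le c_\epsilon^2\|X_T\Pi\|_2^2+\epsilon .$$
Letting $T\to\infty$ and using (12) gives $\dim\Pi\le\epsilon$. Since $\epsilon$ is arbitrary, $\Pi=0$. ∎

**Proof of Lemma 4.** Let $\Pi$ project onto the orthogonal complement in $\mathcal K_T$ of its finitely supported elements. It is stationary, and it is measurable as a strong limit over an exhaustion of $\Gamma$ by finite sets.

Let $F\subset\Gamma$ be finite, and let $\mathbf 1_F$ keep the agents in $F$. Suppose that $\xi\in\operatorname{ran}\Pi$ vanishes on $\partial F$. Each equation defining $\mathcal K_T$ involves agents at mutual distance at most $2$, so $\mathbf 1_F\xi\in\mathcal K_T$. This vector is finitely supported and hence orthogonal to $\xi$. Thus $\mathbf 1_F\xi=0$.

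The restriction of $\xi\in\operatorname{ran}\Pi$ to $F$ is therefore determined by its restriction to $\partial F$. So the finite matrix $\mathbf 1_F\Pi\mathbf 1_F$ has ordinary rank at most $T(n+m)|\partial F|$. Its eigenvalues lie in $[0,1]$, whence
$$|F|\dim\Pi=\mathbb E\,\mathrm{trace}(\mathbf 1_F\Pi\mathbf 1_F)\le T(n+m)|\partial F| .$$
Amenability gives $\dim\Pi=0$. ∎

### D. Proof of Theorem 3

*Step 1: Parameterizing $\mathcal K$.* The delay $S$ maps $\mathcal K$ isometrically into itself, and $\bigcap_tS^t\mathcal K=\{0\}$. Hence
$$\mathcal K=\bigoplus_{t\ge0}S^t\mathcal L,\qquad\mathcal L=\mathcal K\ominus S\mathcal K,$$
which is the wandering-subspace decomposition [13].

The map $\xi\mapsto u_0$ is injective on $\mathcal L$, since $u_0=0$ implies $\xi\in S\mathcal K$. Extend this map by zero on $\mathcal L^\perp$, and let $\Psi$ be the adjoint of its polar factor. Then $\Psi$ is stationary. It maps a closed subspace $\mathcal U$ of the input space isometrically onto $\mathcal L$, and it vanishes on $\mathcal U^\perp$.

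View $\Psi$ as a series. Convolution by $\Psi$ is a contraction, and it maps the square-summable $\mathcal U$-valued sequences isometrically onto $\mathcal K$.

*Step 2: Compact approximation.* Each column of $\Psi$ belongs to $\mathcal K$ and has norm at most $1$. Project each column of agent $j$ onto the elements of $\mathcal K_R$ supported within distance $R$ of $j$. The result is a stationary series $\Psi'$ with $Z\Psi'=0$. Its blocks are uniformly bounded and the graph has bounded degree, so $\Psi'$ is compact. Lemmas 3 and 4, with dominated convergence, give $\|\Psi-\Psi'\|_2\to0$ as $R\to\infty$.

*Step 3: The right side.* A square-summable row annihilated by $\tilde Z$ is, after transposition, a pair $(\alpha,\gamma)$ with
$$\alpha_t=A^\top\alpha_{t-1}+C^\top\gamma_t,\qquad\alpha_{-1}=0 .$$
The map $(\alpha,\gamma)\mapsto(S\alpha,\gamma)$ is an isometry from these pairs onto the space $\mathcal K$ of the plant $(A^\top,C^\top)$. It commutes with the delay and preserves finite support.

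Steps 1 and 2 therefore give a series $\tilde\Psi$ with $\|\tilde\Psi\|_\infty\le1$ such that every series $V_1$ with $\|V_1\|_2<\infty$ and $V_1\tilde Z=0$ has the form $V\tilde\Psi$ with $\|V\|_2<\infty$. Moreover, $\tilde\Psi$ is a limit in $\|\cdot\|_2$ of compact series $\tilde\Psi'$ with $\tilde\Psi'\tilde Z=0$.

*Step 4: Factorization.* The difference $\Delta=\Phi-\Phi^0$ satisfies $Z\Delta=0$, $\Delta\tilde Z=0$ and $\|\Delta\|_2<\infty$. Its columns lie in $\mathcal K$. So $\Delta=\Psi V_1$, where the columns of $V_1$ are $\mathcal U$-valued and $\|V_1\|_2=\|\Delta\|_2$.

The columns of $V_1\tilde Z$ are finite combinations of delayed columns of $V_1$, so they too are $\mathcal U$-valued and square-summable. Since $\Psi V_1\tilde Z=0$, the isometry of Step 1 forces $V_1\tilde Z=0$. By Step 3,
$$\Delta=\Psi V\tilde\Psi,\qquad\|V\|_2<\infty .$$

*Step 5: Approximation.* Choose compact series $V'$, $\Psi'$ and $\tilde\Psi'$, in this order, with $Z\Psi'=0$, $\tilde\Psi'\tilde Z=0$ and
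$$\|V-V'\|_2<\tfrac\epsilon3,\qquad\|\Psi-\Psi'\|_2\|V'\|_\infty<\tfrac\epsilon3,\qquad\|\Psi'V'\|_\infty\|\tilde\Psi-\tilde\Psi'\|_2<\tfrac\epsilon3 .$$
The series $\Delta'=\Psi'V'\tilde\Psi'$ is compact, with $Z\Delta'=0$ and $\Delta'\tilde Z=0$. Thus $\Phi^0+\Delta'$ is a response. Finally,
$$\Delta-\Delta'=\Psi(V-V')\tilde\Psi+(\Psi-\Psi')V'\tilde\Psi+\Psi'V'(\tilde\Psi-\tilde\Psi'),$$
and (3) gives $\|\Delta-\Delta'\|_2<\epsilon$. ∎

### E. The Examples and Proof of Proposition 1

**Example 1.** The matrix $\Lambda=BB^\top$ is the lattice Laplacian. Since $0$ is in its spectrum, $B^\top$ has approximate null vectors. Hence $a$ lies in the spectrum of $A-BK$ for every bounded $K$.

For $d\ge3$, the Fourier symbol of $\Lambda^{-1}$ is integrable, so the convolution kernel of $B^\top\Lambda^{-1}$ is square-summable and can be applied to white noise. The policy $u_t=-aB^\top\Lambda^{-1}x_t$ gives $x_{t+1}=w_t$ and has finite cost.

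For $a=1$, take $K_0=B^\top/(4d)$. Then $A_0$ is the transition matrix of the lazy random walk. By transience, $\sum_t\|A_0^t\|_2^2=\sum_t[A_0^{2t}]_{oo}<\infty$.

For $a>1$, suppose that $J_\kappa<\infty$. Lemma 1 gives a response of finite speed. The columns of $B$ sum to zero, so each column of the state block of $\Phi_t$ sums to $a^t$. Such a column has $O(t^d)$ nonzero entries. By Cauchy–Schwarz, $\|\Phi_t\|_2^2\ge a^{2t}/O(t^d)$, which contradicts finite cost.

**Example 2.** We have $\|A^t\|_2^2=(\mathbb Ea_i^2)^t$, so $u=0$ has finite cost. For every $t$ there are almost surely consecutive agents $i+1,\dots,i+t$ with $b_j=0$ and $a_j\ge1.1$. Whatever the gain, the entry $[(A-BK)^t]_{i+t,i}$ is then at least $1.1^t$.

**Proof of Proposition 1.** A *chain of length $\ell$* consists of scalar states $0,\dots,\ell$. At each step, state $j\ge1$ receives twice the previous value of state $j-1$. State $0$, the head, has no predecessor. Without control, a unit impulse at state $j$ costs between $4^{\ell-j}$ and $\frac43 4^{\ell-j}$. The impulses at all states together cost at most $2\cdot4^\ell$.

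Put $R=4^p$ and $D=0$. Take one main chain of length $3p+2$, and $R-1$ side chains of length $2p+2$. There are inputs $u^1,\dots,u^R$. Input $u^1$ enters state $2p$ of the main chain, and $u^{i+1}-u^i$ enters the head of side chain $i$.

Each state is an agent. For $i<R$, input $u^i$ belongs to the head of side chain $i$. Join state $2p$ of the main chain and the side heads, in order, by a path. Extend this path by agents whose states are pure noise until $N=R^3$, and give $u^R$ to the first of them.

The graph is a tree of maximum degree $3$, and $\|A\|,\|B\|\le2$. We have $A^{3p+3}=0$, so $\varepsilon_{3p+3}=0$. Also $NJ_0\le32R^3+32R^3+R^3$, so $J_0\le65$.

Consider a unit impulse at the head of the main chain. Its cost on states $0,\dots,2p-1$ is unavoidable. It reaches state $2p$ at lag $2p$ with amplitude $R$. A centralized controller can apply $u^1=\dots=u^R=-R$ at lag $2p-1$. This cancels the impulse and excites no side chain, at an additional cost of $R^3$.

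Input $u^R$ lies at distance $2p+R$ from the impulse. Consider any response whose coefficient at lag $2p-1$ has range $R$. Its inputs at that lag satisfy $u^R=0$. They determine the values at the end of the main chain at lag $3p+2$, and at the ends of the side chains at lag $4p+2$. These values alone cost
$$16R\,(R+u^1)^2+16R^2\sum_{i<R}(u^{i+1}-u^i)^2\;\ge\;16R\big[(R+u^1)^2+(u^1)^2\big]\;\ge\;8R^3 .$$

The centralized optimum minimizes the cost of every impulse separately. The gap per agent is therefore at least $7R^3/N=7$. This applies to the controllers in item 1. By Lemma 1(i), it also applies to the policies in item 2. ∎
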